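# On the Exact Trade-off Between Threshold Convergence and Short-Term Fairness in Learning of Temporally Fair Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold based strategies (TBSs) maximize system utility under temporal fairness constraints, but their thresholds must be learned from channel observations. Shirani, Shahsavari and Erkip derived a Cramér–Rao bound of order $1/t$ on the mean square error of unbiased threshold estimates. In this work, the bound is strengthened, for the thresholds that the scheduler actually uses, by a term that accounts for the convergence of the users' temporal shares. The resulting bound is asymptotically tight. The setting is a regular parametric family of bounded performance vectors with interior equality demands, any number of users, and any limit on the number of active users. Errors are summed over time and, at the $1/t$ scale, averaged over an arbitrarily small ball of parameters.

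First, the exact trade-off between the mean square errors of the thresholds and of the shares is determined, without assuming unbiasedness. Second, the users' lags are required to stay in a convex window of size $t^\gamma$ in every sufficiently late slot. The optimal threshold rate is then $\min\{\gamma,\frac12\}$ whenever the optimal thresholds depend on the parameter, and the optimal constant is given by a variational formula. Third, the expected utility must eventually stay below its long-term optimum if $\gamma<\frac13$. It can approach the optimum from above if $\gamma>\frac13$ and the optimal threshold vector is nonzero.

## I. Introduction

An opportunistic scheduler raises the throughput of a cell by serving users when their channels are strong. Temporal fairness limits this freedom by prescribing the fraction of slots in which each user is active. The best long-term utility under such demands is achieved by a *threshold based strategy* (TBS), which adds a user-dependent offset to the instantaneous utilities before comparing them [2], [3]. The optimal offsets depend on the channel statistics, so the base station (BS) has to learn them while it schedules.

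Shirani, Shahsavari and Erkip [1] studied the rate of convergence (RoC) of this learning process. Their main theorem is a Cramér–Rao bound for unbiased threshold estimates, which limits the RoC to $\frac12$. They also showed that the utility can approach its optimum from above if fairness is postponed.

Thresholds in use have a second task, which an estimation bound does not capture. Even the optimal TBS lets a user fall about $\sqrt t$ slots behind its demand by chance. To correct this lag, the scheduler must move its thresholds away from its best estimate.

In this paper, we determine the joint cost of the two tasks for regular parametric families with equality demands.

- Theorem 1 adds a fairness term to the Cramér–Rao bound. It holds for every adaptive TBS, biased or not, and its constant is optimal.
- Theorem 2 treats schedulers whose lags must stay in a window $t^\gamma K$. At $\gamma=\frac12$, the optimal constant is the Cramér–Rao constant plus a strictly positive term. For $\gamma<\frac12$, the RoC drops to $\gamma$, and the constant is again determined.
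- Theorem 3 shows that, for nonzero optimal thresholds, $\gamma=\frac13$ is the critical exponent for convergence of the expected utility from above.

The constants refer to errors summed over time. At the $1/t$ scale, they are also averaged over an arbitrarily small parameter ball. This prevents a scheduler from benefiting from a lucky guess of the parameter.

*Notation:* The Euclidean norm is $\|\cdot\|$, and $\|x\|_G^2=x^\top Gx$. We write $x_+=\max\{x,0\}$. The smooth functions with compact support are denoted by $C_c^\infty$. Logarithms are natural.

## II. Preliminaries

### A. System Model

We use the homogeneous model of [1], [3]. There are $n$ users, of which at most $N_{\max}$ may be active in a slot. The admissible subsets are called *virtual users*. Their incidence vectors are $a_0=0,a_1,\dots,a_m\in\{0,1\}^n$.

Virtual user $j$ yields utility $R_{j,t}$ in slot $t$, normalized so that $R_{0,t}=0$. The performance vectors $R_t=(R_{1,t},\dots,R_{m,t})$ are independent with a common density $f_\theta$, where $\theta\in\Theta$ is unknown. The demand vector $w$ lies in the interior of the convex hull of the $a_j$. Orthogonal multiple access (OMA) with $n+1$ users and no idle slots is the case $N_{\max}=1$, with $a_0$ representing the additional user.

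**Definition 1 (Scheduler).** Let $\mathcal F_t$ be generated by $R_1,\dots,R_t$ and an independent random seed. A scheduler selects an $\mathcal F_t$-measurable index $j_t$ in slot $t$. Its increments, lags and temporal shares are
$$\xi_t=a_{j_t}-w,\qquad Z_t=\sum_{s\le t}\xi_s,\qquad A_t=w+Z_t/t .$$

**Definition 2 (Adaptive TBS).** Let $a(R,\lambda)$ be the vector $a_j$ that maximizes $R_j+\langle a_j,\lambda\rangle$, with ties broken by index. A scheduler is an adaptive TBS if $a_{j_{t+1}}=a(R_{t+1},\hat\lambda_t)$ for $\mathcal F_t$-measurable vectors $\hat\lambda_t\in\mathbb R^n$.

**Definition 3 (Fairness Window).** Let $0<\gamma\le1$, and let $K\subset\mathbb R^n$ be compact and convex with $0$ in its interior. A scheduler is $(\gamma,K)$-fair if there is a deterministic $t_0$ such that, for every $\theta$, almost surely $Z_t\in t^\gamma K$ for all $t\ge t_0$.

For $K=[-b,b]^n$, this says that every share is within $bt^{\gamma-1}$ of its demand. For $\gamma=b=1$, it is no restriction.

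The function $\Phi_\theta(\lambda)=\mathbb E_\theta\max_j(R_j+\langle a_j,\lambda\rangle)$ is convex, and its gradient is $p_\theta(\lambda)=\mathbb E_\theta a(R,\lambda)$. The optimal threshold vector $\lambda^*=\lambda^*(\theta)$ solves $p_\theta(\lambda^*)=w$. The optimal long-term utility is $U^*=\Phi_\theta(\lambda^*)-\langle\lambda^*,w\rangle$ [3]. Let
$$H_\theta=\nabla_\lambda p_\theta(\lambda^*),\qquad \Sigma_\theta=\operatorname{Cov}_\theta\big(a(R,\lambda^*)\big).$$

**Definition 4 (Regular Family).** The family is regular if $\Theta\subset\mathbb R^k$ is a closed ball and the following hold.

- **(R1)** The densities are supported in a common bounded set. The map $\theta\mapsto\sqrt{f_\theta}\in L^2$ is continuously differentiable, and the Fisher information $\mathcal I_\theta$ is nonsingular.
- **(R2)** The map $\lambda^*$ is continuously differentiable. The Jacobian $\nabla_\lambda p_\theta(\lambda)$ exists and is jointly continuous near the graph of $\lambda^*$. The matrices $H_\theta$ and $\Sigma_\theta$ are positive definite.
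- **(R3)** There are $\Theta$-valued estimators $\hat\theta_t$ with $\sup_\theta\mathbb E_\theta\|\hat\theta_t-\theta\|^8=O(t^{-4})$. At interior points, they satisfy $t\,\mathbb E_\theta(\hat\theta_t-\theta)(\hat\theta_t-\theta)^\top\to\mathcal I_\theta^{-1}$.

The family is assumed to be regular throughout. These conditions are not identical to those of [1]. In particular, we use bounded utilities so that finite thresholds can enforce a window.

**Example 1 (Exponential Families).** Let $f_0$ be a continuous density that is positive exactly on a bounded open box. Let $f_\theta\propto f_0e^{\langle\theta,g\rangle}$, where $g$ is continuous with nonsingular covariance. Suppose that every virtual user is selected with positive probability at $\lambda^*(\theta)$, which is automatic if $N_{\max}=1$.

Then $\Sigma_\theta$ is positive definite. The Jacobian of $p_\theta$ is $\sum_{j<l}h_{jl}(a_j-a_l)(a_j-a_l)^\top$, where $h_{jl}$ is proportional to the integral of $f_\theta$ over the boundary between two decision regions. These weights are continuous, and the positive ones form a connected graph. Hence $H_\theta$ is positive definite, and the implicit function theorem gives (R2).

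For (R3), take the parameter whose mean of $g$ is closest to the sample mean. Its error is at most a constant times that of the sample mean, and the delta method gives the covariance.

### B. Prior Literature

Theorem 2 of [1] gives a Cramér–Rao bound for unbiased estimates of one threshold when a genie reveals the other parameters. The order $1/t$ has also been established for dual prices in online allocation [5], [6]. It is the minimax order for semi-discrete transport potentials [7], which correspond to OMA thresholds. Unbiasedness can be removed by the van Trees inequality [8], and the cumulative squared error was studied by Lai and Robbins [9]. We therefore regard the case $Q=0$ of Theorem 1 as classical. These estimation bounds do not depend on the running temporal shares.

Neely [10] proved a $(\log T)/T$ converse for learning to maximize a concave utility. Gao et al. [11] found a conflict between learning dual prices and making decisions for certain first-order methods. Fairness at the end of a fixed scheduling window is treated in [4].

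For known statistics, an inverse square relation between excess cost and backlog goes back to Berry and Gallager [12]; see also [13]. The scalar curve in Corollary 1 has an analogue in Smith's comparison of balance and predictability for biased coin designs [14]. Our variational constant is the value of a state-constrained ergodic control problem of the kind studied by Lasry and Lions [15]. For one threshold and $\gamma=\frac12$, it reduces to the eigenvalue in Breiman's square root boundary problem [16].

The proofs use the occupation measure approach to stochastic control [17] and a standard energy argument for stationary Fokker–Planck equations [18]. The contribution here is the matching converse and achievability, with exact constants, for schedulers that learn and correct their lags at the same time.

### C. Rates of Convergence

Write $e_t=\hat\lambda_t-\lambda^*(\theta)$. For a ball $B\subset\Theta$ of positive radius, $\mathbb E_B$ denotes expectation when $\theta$ is uniform on $B$.

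**Definition 5 (Threshold RoC).** The rate $\alpha^*(\gamma,K)$ is the supremum of the numbers $\alpha$ for which some $(\gamma,K)$-fair adaptive TBS has $\mathbb E_\theta\|e_t\|^2=O(t^{-2\alpha})$ for every $\theta$.

**Definition 6 (Utility Deficit).** The utility deficit of a scheduler is
$$\Delta_T(\theta)=U^*-\frac1T\sum_{t\le T}\mathbb E_\theta R_{j_t,t}.$$

## III. Bounds on the Rates of Convergence

### A. Threshold Rate of Convergence

Define
$$V_\theta=\nabla\lambda^*(\theta)\,\mathcal I_\theta^{-1}\,\nabla\lambda^*(\theta)^\top,\qquad M_\theta=H_\theta^{-1}\Sigma_\theta H_\theta^{-1}.$$
The Cramér–Rao bound for the threshold vector is $\operatorname{tr}V_\theta/t$. The matrix $M_\theta$ measures the randomness of the scheduling decisions in threshold units. Our first result places no fairness restriction on the scheduler.

**Theorem 1.** *Let $Q_\theta$ be continuous in $\theta$, and either positive definite or identically zero. Put $X_\theta=(H_\theta Q_\theta H_\theta+\frac14I)^{1/2}-\frac12I$. For every adaptive TBS and every ball $B$,*
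$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\mathbb E_B\Big[\|e_t\|^2+\|A_t-w\|_{Q_\theta}^2\Big]\ \ge\ \mathbb E_B\operatorname{tr}\big(V_\theta+X_\theta M_\theta\big).\tag{1}$$
*For every $\epsilon>0$, there is an adaptive TBS for which, for all $B$, the limit exists and exceeds the right side by at most $\epsilon$. This scheduler is $(\frac12,K)$-fair for some $K$.*

*Proof.* Appendix B.

To display the trade-off, let $\mathsf V=\mathbb E_B\operatorname{tr}V_\theta$ and $\mathsf M=\mathbb E_B\operatorname{tr}M_\theta$, and set
$$\mathsf E=\limsup_{T\to\infty}\frac{\sum_{t\le T}\mathbb E_B\|e_t\|^2}{\log T},\qquad 
\mathsf F=\limsup_{T\to\infty}\frac{\sum_{t\le T}\mathbb E_B\|H_\theta^{-1}(A_t-w)\|^2}{\log T}.$$

**Corollary 1.** *Every adaptive TBS satisfies*
$$\mathsf E\ \ge\ \mathsf V+\frac{(\mathsf M-\mathsf F)_+^2}{4\mathsf F},\tag{2}$$
*where the right side is infinite if $\mathsf F=0$. Every point of this curve with $0<\mathsf F<\mathsf M$ is a limit of achievable pairs.*

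*Proof.* Appendix B.

The fixed TBS with thresholds $\lambda^*$ has $\mathsf F=\mathsf M$. Thus a scheduler that is fairer than this cannot attain the Cramér–Rao constant.

We next consider fairness that holds in every sufficiently late slot. A *profile in $K$* is a pair $(\rho,J)$ consisting of a smooth probability density and a smooth vector field, both compactly supported in the interior of $K$, such that
$$\operatorname{div}J=0,\qquad \int\|J\|^2/\rho<\infty .$$
We use the convention $0/0=0$. The density describes the distribution of the normalized lag, and $J$ describes its circulation. For $c\in\{0,\frac12\}$ and a continuous positive definite weight $G_\theta$, let
$$\mathcal C_\theta(\rho,J)=\int\frac{\big\|H_\theta^{-1}\big(\frac12\Sigma_\theta\nabla\rho+cy\rho+J\big)\big\|_{G_\theta}^2}{\rho}\,dy,\qquad
\Gamma_c(\theta;G)=\inf_{(\rho,J)}\mathcal C_\theta(\rho,J).\tag{3}$$
We omit $G$ when it is the identity.

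**Theorem 2.** *Every $(\gamma,K)$-fair adaptive TBS satisfies the following for every $\theta$ and every ball $B$:*
$$\sum_{t\le T}\mathbb E_\theta\|e_t\|^2\ge\big(\Gamma_0(\theta)-o(1)\big)\frac{T^{1-2\gamma}}{1-2\gamma}\qquad\text{if }\gamma<\tfrac12,$$
$$\sum_{t\le T}\mathbb E_B\|e_t\|^2\ge\big(\mathbb E_B[\operatorname{tr}V_\theta+\Gamma_{1/2}(\theta)]-o(1)\big)\log T\qquad\text{if }\gamma=\tfrac12,$$
$$\sum_{t\le T}\mathbb E_B\|e_t\|^2\ge\big(\mathbb E_B\operatorname{tr}V_\theta-o(1)\big)\log T\qquad\text{if }\gamma>\tfrac12.$$
*For every $\epsilon>0$, a single $(\gamma,K)$-fair adaptive TBS attains the corresponding constant within $\epsilon$, for all $\theta$ or all $B$, respectively. If $\lambda^*$ is not constant on $\Theta$, then*
$$\alpha^*(\gamma,K)=\min\{\gamma,\tfrac12\}.$$

*Proof.* Appendix C.

The additional term is strictly positive. Let $\Lambda_c(\theta)>0$ be the smallest Dirichlet eigenvalue of $-\frac12\operatorname{tr}(\Sigma_\theta\nabla^2)+c\langle y,\nabla\rangle$ on the interior of $K$.

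**Proposition 1.** *The function $\Gamma_c(\cdot\,;G)$ is continuous. If $s_-$ and $s_+$ are the extreme eigenvalues of $G_\theta M_\theta$, then*
$$2s_-\Lambda_c(\theta)\le\Gamma_c(\theta;G)\le2s_+\Lambda_c(\theta).$$

*Proof.* Appendix C.

### B. Utility Rate of Convergence

The scheduler in Theorem 3 of [1] gains utility by letting the lags grow. The next theorem identifies the growth exponent needed for this. Its converse covers all schedulers, including those that know $\theta$ and those that do not use thresholds.

**Theorem 3.**

*(a) Let $\gamma<\frac13$. For every $\theta$, every $(\gamma,K)$-fair scheduler satisfies*
$$\liminf_{T\to\infty}T^{2\gamma}\Delta_T(\theta)\ge\frac{\Gamma_0(\theta;H/2)}{1-2\gamma}>0.$$
*For every $\epsilon>0$, a single $(\gamma,K)$-fair adaptive TBS attains this constant within $\epsilon$ for all $\theta$.*

*(b) Let $\gamma>\frac13$. There is a $(\gamma,K)$-fair adaptive TBS with $\Delta_T(\theta)\to0$ such that, whenever $\lambda^*(\theta)\ne0$, we have $\Delta_T(\theta)<0$ for all large $T$.*

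*Proof.* Appendix D.

## IV. Numerical Results

We evaluate the formulas for OMA with two users, so that $n=1$. Let $\sigma^2=w(1-w)$, which gives $M=\sigma^2/H^2$. Differentiating $p_\theta(\lambda^*(\theta))=w$ and applying the Cauchy–Schwarz inequality shows that $V\le M$. Proposition 1 gives $\Gamma_c=2M\Lambda_c$.

Take $K=[-z\sigma,z\sigma]$. For $\gamma<\frac12$, the principal eigenfunction is a cosine, and $\Gamma_0=\pi^2M/(4z^2)$.

For $\gamma=\frac12$, let $z$ be the smallest positive zero of the Hermite polynomial $He_{2l}$. Then $He_{2l}(y/\sigma)$ is a principal eigenfunction, and $\Lambda_{1/2}=l$. This gives the following constants, before averaging over $B$.

| Restriction on the lag | Optimal coefficient of $\log T$ |
|---|---|
| None | $V$ |
| $\lvert Z_t\rvert\le\sigma\sqrt t$ | $V+2M$ |
| $\lvert Z_t\rvert\le\sqrt{3-\sqrt6}\,\sigma\sqrt t\approx0.742\,\sigma\sqrt t$ | $V+4M$ |

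Keeping the shares within one standard deviation of their demands therefore costs at least three times the Cramér–Rao constant.

## V. Conclusion

For regular families with equality demands, we have determined the optimal threshold error jointly with the convergence of the temporal shares. At the $1/t$ scale, it is the sum of an estimation term and a fairness term. Narrower windows reduce the RoC, and windows with exponent below $\frac13$ prevent the expected utility from converging from above. At $\gamma=\frac12$, achievability of the constant is proved on average over every parameter ball, and not at each individual parameter. The utility problem at $\gamma=\frac13$ is left open.

## Appendix A: Auxiliary Lemmas

Let $0<\gamma\le\frac12$, $b_t=t^\gamma$ and $Y_t=Z_t/b_t$. We treat two settings together.

- If $\gamma=\frac12$, then $c=\frac12$ and $\theta$ is uniform on a ball $B$.
- If $\gamma<\frac12$, then $c=0$ and $\theta$ is fixed.

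Let $S_T=\sum_{t\le T}b_t^{-2}$, and let $\tau$ be an independent index with $P(\tau=t)=b_t^{-2}/S_T$ for $1\le t\le T$. Then $\tau\to\infty$ in probability as $T\to\infty$. For an adaptive TBS, put
$$\bar\lambda_t=\lambda^*(\hat\theta_t),\qquad u_t=b_t(\hat\lambda_t-\bar\lambda_t).$$
The letters $C,c_1,c_2$ denote positive constants that do not depend on $t$ or $\theta$.

Uniformly for $Y_t$ in a bounded set,
$$Y_{t+1}-Y_t=b_t^{-1}\xi_{t+1}-c\,b_t^{-2}Y_t+o(b_t^{-2}).\tag{4}$$
There is also a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $\theta$ and $\lambda=\lambda^*+e$,
$$\|p_\theta(\lambda)-w-H_\theta e\|\le\|e\|\,\omega(\|e\|),\tag{5}$$
$$\big\|\mathbb E_\theta(a(R,\lambda)-w)(a(R,\lambda)-w)^\top-\Sigma_\theta\big\|\le\omega(\|e\|).\tag{6}$$
Inequality (5) follows from (R2), the compactness of $\Theta$ and the boundedness of $p_\theta$. For (6), the selection probabilities are jointly continuous in $(\theta,\lambda)$, because $f_\theta$ is $L^1$-continuous and ties have probability zero.

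**Lemma 1.** *For every adaptive TBS there are vectors $r_t$ with $\mathbb E\|r_t\|^2\to0$ such that*
$$b_te_t=u_t+r_t\quad\text{if }\gamma<\tfrac12,$$
$$t\,\mathbb E\|e_t\|^2=\mathbb E\operatorname{tr}V_\theta+\mathbb E\|u_t+r_t\|^2+o(1)\quad\text{if }\gamma=\tfrac12.$$
*In the second case, $r_t=\sqrt t(\bar\lambda_t-\tilde\lambda_t)$, where $\tilde\lambda_t=\mathbb E[\lambda^*(\theta)\mid\mathcal F_t]$.*

*Proof.* The first case follows from (R3), since $\lambda^*$ is Lipschitz. In the second case, (R3), the delta method and dominated convergence give
$$t\,\mathbb E\|\bar\lambda_t-\lambda^*\|^2\to\mathbb E\operatorname{tr}V_\theta .$$

We now apply the van Trees argument [8]. Let $s_t$ be the score of the $t$ observations. Let $h:B\to\mathbb R^{n\times k}$ be smooth and supported in the interior of $B$. Since $\tilde\lambda_t$ is bounded, (R1) shows that its bias has Jacobian $\mathbb E_\theta[(\tilde\lambda_t-\lambda^*)s_t^\top]-\nabla\lambda^*$. Integration by parts, with the divergence taken row by row, gives
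$$\mathbb E\operatorname{tr}(h\nabla\lambda^{*\top})=\mathbb E\langle\tilde\lambda_t-\lambda^*,\,hs_t+\operatorname{div}h\rangle .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\|\tilde\lambda_t-\lambda^*\|^2\ge\frac{\big(\mathbb E\operatorname{tr}(h\nabla\lambda^{*\top})\big)^2}{t\,\mathbb E\operatorname{tr}(h\mathcal I_\theta h^\top)+\mathbb E\|\operatorname{div}h\|^2}.$$
Let $t\to\infty$, and then let $h\to\nabla\lambda^*\mathcal I_\theta^{-1}$ in $L^2(B)$. This gives $\liminf t\,\mathbb E\|\tilde\lambda_t-\lambda^*\|^2\ge\mathbb E\operatorname{tr}V_\theta$.

Every $\mathcal F_t$-measurable $\lambda$ satisfies
$$\mathbb E\|\lambda-\lambda^*\|^2=\mathbb E\|\tilde\lambda_t-\lambda^*\|^2+\mathbb E\|\lambda-\tilde\lambda_t\|^2.$$
Taking $\lambda=\bar\lambda_t$ shows that $\mathbb E\|r_t\|^2\to0$ and $t\,\mathbb E\|\tilde\lambda_t-\lambda^*\|^2\to\mathbb E\operatorname{tr}V_\theta$. Taking $\lambda=\hat\lambda_t$ finishes the proof. ∎

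**Lemma 2.** *Consider any scheduler and any $\mathcal F_t$-measurable vectors $u_t$. Suppose that, along a sequence of horizons, $\mathbb E\|u_\tau\|^2$ is bounded and $(\theta,Y_\tau,u_\tau)$ converges in law to $(\theta,Y,u)$. Suppose also that:*

*(i) $\mathbb E[g(\theta)\langle b_\tau\xi_{\tau+1}-H_\theta u_\tau,\nabla\varphi(Y_\tau)\rangle]\to0$ for all continuous $g$ and all $\varphi\in C_c^\infty(\mathbb R^n)$;*

*(ii) $\mathbb E[\xi_{t+1}\xi_{t+1}^\top\mid\theta,\mathcal F_t]-\Sigma_\theta$, evaluated at $t=\tau$, tends to zero in probability.*

*Then, almost surely, for all $\varphi\in C_c^\infty(\mathbb R^n)$,*
$$\mathbb E\Big[\tfrac12\operatorname{tr}(\Sigma_\theta\nabla^2\varphi(Y))+\langle H_\theta u-cY,\nabla\varphi(Y)\rangle\ \Big|\ \theta\Big]=0.\tag{7}$$
*For an adaptive TBS with $u_t=b_t(\hat\lambda_t-\bar\lambda_t)$, conditions (i) and (ii) follow from the bound on $\mathbb E\|u_\tau\|^2$.*

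*Proof.* By (4) and the compact support of $\varphi$, uniformly in the state,
$$b_t^2\big(\varphi(Y_{t+1})-\varphi(Y_t)\big)=\langle b_t\xi_{t+1}-cY_t,\nabla\varphi(Y_t)\rangle+\tfrac12\xi_{t+1}^\top\nabla^2\varphi(Y_t)\xi_{t+1}+o(1).$$
Multiply by $g(\theta)$, set $t=\tau$ and take expectations. The left side telescopes to $O(1/S_T)$. By (i), (ii) and the uniform integrability of $u_\tau$, the right side converges to the expectation of $g(\theta)$ times the integrand in (7). Countable dense families of $g$ and $\varphi$ now give (7).

For an adaptive TBS, $b_\tau e_\tau$ is bounded in $L^2$, so $e_\tau\to0$ in probability. Hence (6) gives (ii). By (5),
$$\mathbb E[b_t\xi_{t+1}\mid\theta,\mathcal F_t]-H_\theta u_t=b_tH_\theta(\bar\lambda_t-\lambda^*)+O\big(b_t\|e_t\|\,\omega(\|e_t\|)\big).$$
At $t=\tau$, the remainder tends to zero in $L^1$ by the Cauchy–Schwarz inequality. If $\gamma<\frac12$, so does the first term on the right.

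If $\gamma=\frac12$, that term contributes
$$\sqrt t\,\mathbb E\big[g(\theta)\langle H_\theta(\bar\lambda_t-\lambda^*),\nabla\varphi(Y_t)\rangle\big].$$
Replacing $g(\theta)H_\theta$ by its value at $\hat\theta_t$ changes this by $o(1)$. Conditioning on $\mathcal F_t$ then replaces $\lambda^*$ by $\tilde\lambda_t$, and the result tends to zero by Lemma 1. ∎

**Lemma 3.** *Fix $\theta$. If $Y\in K$ almost surely, $\mathbb E\|u\|^2<\infty$ and (7) holds, then $\mathbb E\|u\|_G^2\ge\Gamma_c(\theta;G)$.*

*Proof.* Put $v=Hu-cY$. Let $0<x<1$. Let $\eta$ be an independent vector with a smooth density $\phi$, supported so close to $0$ that $Y'=xY+\eta$ stays in a compact subset of the interior of $K$. The functions
$$\rho(y)=\mathbb E\phi(y-xY),\qquad F(y)=x^{-1}\mathbb E[v\,\phi(y-xY)]$$
are smooth. Here $\rho$ is the density of $Y'$, and $F/\rho=\mathbb E[v/x\mid Y'=y]$.

Apply (7) to $y\mapsto\mathbb E\varphi(xy+\eta)$ and divide by $x^2$. This gives $\int\langle F-\frac12\Sigma\nabla\rho,\nabla\varphi\rangle=0$, so $J=F-\frac12\Sigma\nabla\rho$ is divergence free.

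Every nonnegative $\rho\in C_c^\infty$ satisfies $\|\nabla\rho\|^2\le2\rho\sup\|\nabla^2\rho\|$. Together with Jensen's inequality, this shows that $(\rho,J)$ is a profile and that
$$\mathcal C_\theta(\rho,J)\le\mathbb E\|H^{-1}(v/x+cY')\|_G^2.$$
Shrink the support of $\phi$, and then let $x\to1$. ∎

**Lemma 4.** *Let $G_\theta\succ0$, $Q_\theta\succeq0$ and $g(\theta)$ be continuous. Suppose that, for each $\theta$, some profile in $K$ satisfies*
$$\mathcal C_\theta(\rho,J)+\int\|y\|_{Q_\theta}^2\,\rho\,dy<g(\theta).\tag{8}$$
*Then there is a $(\gamma,K)$-fair adaptive TBS with $\sup_{t,\theta}\mathbb E_\theta\|u_t\|^3<\infty$ and the following property. For every $B$ if $\gamma=\frac12$, and for every $\theta$ if $\gamma<\frac12$, both $\mathbb E\|u_\tau\|_G^2$ and $\mathbb E\|Y_\tau\|_Q^2$ converge, and the sum of their limits is at most $\mathbb Eg(\theta)$.*

*Proof.* **Step 1: The feedback.** For a fixed profile, the left side of (8) is continuous in $\theta$. It is also convex in $(\rho,J)$. By compactness and a partition of unity, (8) therefore holds for mixtures $(\rho^1_\theta,J^1_\theta)$ of finitely many profiles, with weights continuous in $\theta$. Let $K_1$ be a compact subset of the interior of $K$ that contains their supports and $0$.

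Choose a polytope $\{y:\langle l_i,y\rangle\le1\ \forall i\}\subset K$ that contains $K_1$ in its interior. For large $L$, the smooth concave function
$$d(y)=1-\sum_i e^{L(\langle l_i,y\rangle-1)}$$
is positive on $K_1$, and $D=\{d>0\}\subset K$. Let $d_0=\frac12\min_{K_1}d$. Concavity gives $\langle\nabla d(y),-y\rangle\ge d(0)-d(y)$. Hence $\|\nabla d\|$ is bounded away from zero on $\{0\le d\le d_0\}$.

Let $\rho^0$ be the density proportional to $d_+^{10}$, and set
$$\rho_\theta=(1-\eta)\rho^1_\theta+\eta\rho^0,\qquad J_\theta=(1-\eta)J_\theta^1.$$
The integral (3) is bounded in $\theta$ for the pair $(\rho^0,0)$. By convexity, (8) holds for $(\rho_\theta,J_\theta)$ and all $\theta$ if $\eta>0$ is small. On $D$, define
$$v_\theta=\frac{\frac12\Sigma_\theta\nabla\rho_\theta+J_\theta}{\rho_\theta},\qquad \kappa_\theta(y)=H_\theta^{-1}(v_\theta(y)+cy).$$
These fields are jointly continuous and are smooth in $y$. They satisfy $\|\kappa_\theta\|\le C/d$, and $v_\theta=5\Sigma_\theta\nabla d/d$ wherever $d\le d_0$.

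**Step 2: The scheduler.** Since utilities are bounded, a bounded threshold vector can *force* any virtual user. It suffices to give its members a large positive threshold and the other users the opposite threshold. Since $w$ is an interior point, there is $s>0$ such that $\max_j\langle z,a_j-w\rangle\ge s\|z\|$ for all $z$.

For $t<t_0$, force the virtual user that minimizes $\langle Z_t,a_j-w\rangle$. Then
$$\|Z_{t+1}\|^2\le\|Z_t\|^2-2s\|Z_t\|+n,$$
so $Z_{t_0}$ is bounded independently of $t_0$. For $t\ge t_0$, write $d_t=d(Y_t)$ and proceed as follows.

- If $d_t>b_t^{-1/2}$, use $\hat\lambda_t=\bar\lambda_t+\kappa_{\hat\theta_t}(Y_t)/b_t$.
- Otherwise, force the virtual user that maximizes $\langle\nabla d(Y_t),a_j-w\rangle$.

While $Y_t\in D$, equation (4) gives
$$d_{t+1}-d_t=b_t^{-1}\langle\nabla d(Y_t),\xi_{t+1}\rangle+O(b_t^{-2}).\tag{9}$$
Take $t_0$ large, so that in particular $d_{t_0}>d_0>b_{t_0}^{-1/2}$. Every slot changes $d_t$ by at most $C/b_t$, and a forced slot increases it by at least $c_1/b_t$. By induction, $d_t\ge\frac12b_t^{-1/2}$ for all $t\ge t_0$. The scheduler is therefore $(\gamma,K)$-fair.

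**Step 3: A moment bound.** Fix $\theta$, and let $\delta_t=\|\hat\theta_t-\theta\|$. We claim that, for $t_0$ large,
$$b_t^2\,\mathbb E_\theta[d_{t+1}^{-6}-d_t^{-6}\mid\mathcal F_t]\le-c_2d_t^{-8}+C\big(1+(b_t\delta_t)^8\big).\tag{10}$$

In a forced slot, the left side is at most $-c_1b_td_t^{-7}$. This suffices because $b_td_t\ge\frac12b_t^{1/2}$.

In an unforced slot, (9) and Taylor's formula show that the left side equals
$$-6d_t^{-7}\langle\nabla d,b_t(p_\theta(\hat\lambda_t)-w)\rangle+21d_t^{-8}\,\mathbb E_\theta[\langle\nabla d,\xi_{t+1}\rangle^2\mid\mathcal F_t]+O\big(d_t^{-7}+b_t^{-1/2}d_t^{-8}\big).$$
Fix a small $\delta>0$. There are three cases.

- If $d_t>d_0$, the expression is at most $C(1+b_t\delta_t)$ by (5), and $d_t^{-8}$ is bounded. This gives (10).
- If $\delta_t>\delta$, both the expression and $d_t^{-8}$ are $O(b_t^{9/2})$. They are therefore at most $C(b_t\delta_t)^8$, which gives (10).
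- Suppose that $d_t\le d_0$ and $\delta_t\le\delta$. Then $\|e_t\|\le C(\delta+b_t^{-1/2})$. By (5) and the form of $v_\theta$ near the boundary,
$$\big\|b_t(p_\theta(\hat\lambda_t)-w)-5\Sigma_\theta\nabla d/d_t\big\|\le\epsilon'/d_t+C(1+b_t\delta_t).$$
Here $\epsilon'$ can be made arbitrarily small, uniformly in $\theta$, by decreasing $\delta$ and increasing $t_0$. Using (6) in the same way, the expression is at most
$$d_t^{-8}\big(-9\|\nabla d\|_{\Sigma_\theta}^2+C\epsilon'\big)+Cd_t^{-7}(1+b_t\delta_t).$$
Young's inequality gives (10).

By (R3), $\mathbb E_\theta(b_t\delta_t)^8$ is bounded. Since $d\le1$, inequality (10) implies
$$\mathbb E_\theta d_{t+1}^{-6}\le(1-c_2b_t^{-2})\,\mathbb E_\theta d_t^{-6}+Cb_t^{-2}.$$
Hence $\mathbb E_\theta d_t^{-6}$ is bounded uniformly in $t\ge t_0$ and $\theta$. A slot is thus forced with probability $O(b_t^{-3})$. In both kinds of slot, $\|u_t\|\le Cd_t^{-2}$, which proves the third moment bound.

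**Step 4: The limit.** Let $(\theta,Y,u)$ be any subsequential limit in law of $(\theta,Y_\tau,u_\tau)$. By Step 3 and the consistency of $\hat\theta_t$, almost surely $Y\in D$ and $u=\kappa_\theta(Y)$. By Lemma 2, the conditional law $\mu$ of $Y$ given $\theta$ solves
$$\operatorname{div}\big(\tfrac12\Sigma_\theta\nabla\mu-v_\theta\mu\big)=0$$
on $D$ in the sense of distributions.

Distributional solutions of homogeneous elliptic equations with smooth coefficients are smooth [19, Ch. 6]. So $\mu$ has a smooth density, and $h=1+\mu/\rho_\theta$ is smooth and at least one. Dropping the index $\theta$ and using $\operatorname{div}J=0$, the equation becomes
$$\operatorname{div}\big(\tfrac12\rho\Sigma\nabla h-hJ\big)=0.$$

Test it with $\chi^2/h$, where $\chi\in C_c^\infty(D)$ equals one near the support of $J$. The terms containing $J$ vanish, since $\langle J,\nabla\chi\rangle=0$ and $\int\langle J,\nabla\log h\rangle=0$. The Cauchy–Schwarz inequality then gives
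$$\int\chi^2\rho\,\|\nabla\log h\|_\Sigma^2\le4\int\rho\,\|\nabla\chi\|_\Sigma^2.$$
Choose $\chi=1$ on $\{d\ge r\}$, with $\|\nabla\chi\|\le C/r$. The right side is $O(r^8)$ as $r\to0$. Since $D$ is connected, $h$ is constant, and so $\mu=\rho_\theta$.

The limit law is therefore unique. The third moment bound gives convergence of the second moments. Finally, $\int\|\kappa_\theta\|_G^2\,\rho_\theta=\mathcal C_\theta(\rho_\theta,J_\theta)$, so (8) completes the proof. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Take $\gamma=\frac12$, so that $S_T\sim\log T$ and $A_t-w=Y_t/\sqrt t$. Put $P=H^{-1}XH^{-1}$. Since $X+X^2=HQH$,
$$Q=P+PH^2P,\qquad\operatorname{tr}(P\Sigma)=\operatorname{tr}(XM).$$

*Converse.* For $Q=0$, the claim follows from Lemma 1. Otherwise, assume that the lower limit in (1) is finite, and pass to horizons that attain it. By Lemma 1, $u_\tau$ and $Y_\tau$ are bounded in $L^2$. Along a further subsequence, $(\theta,Y_\tau,u_\tau)$ converges to a square integrable limit, which satisfies (7).

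By smooth truncation and dominated convergence, (7) extends to $\varphi(y)=y^\top P_\theta y$. Thus
$$\operatorname{tr}(P\Sigma)+\mathbb E\big[2\langle u,HPY\rangle-\|Y\|_P^2\mid\theta\big]=0.$$
Adding this identity to the cost and completing the square gives
$$\mathbb E\big[\|u\|^2+\|Y\|_Q^2\mid\theta\big]=\operatorname{tr}(P\Sigma)+\mathbb E\big[\|u+HPY\|^2\mid\theta\big].$$
Lemma 1 and Fatou's lemma now give (1).

*Achievability.* Fix $\theta$. The matrix $N=H^2P+\frac12I$ is similar to $X+\frac12I$, so its eigenvalues are positive. The Lyapunov equation $NW+WN^\top=\Sigma$ therefore has a positive definite solution $W$. The matrix $\Omega=NW-\frac12\Sigma$ is antisymmetric, so $\Omega\nabla\rho$ is divergence free for every smooth $\rho$.

Let $\rho$ be the centered Gaussian density with covariance $W$, and let $J=\Omega\nabla\rho$. Then
$$H^{-1}\big(\tfrac12\Sigma\nabla\rho+\tfrac12y\rho+J\big)=-HPy\,\rho .$$
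With $G=I$, the left side of (8) equals
$$\operatorname{tr}\big((PH^2P+Q)W\big)=2\operatorname{tr}(PNW)=\operatorname{tr}(P\Sigma).$$

Now take $\rho_r\propto\chi(y/r)^2\rho$ for a smooth cutoff $\chi$ equal to one near $0$, and put $J_r=\Omega\nabla\rho_r$. These pairs are profiles in large balls, and their costs converge to $\operatorname{tr}(P\Sigma)$ as $r\to\infty$. By continuity and the compactness of $\Theta$, finitely many such profiles give (8) for all $\theta$ with $g=\operatorname{tr}(XM)+\epsilon$. They all lie in one ball $K$. Lemmas 4 and 1 complete the proof. ∎

*Proof of Corollary 1.* The case $Q=0$ gives $\mathsf E\ge\mathsf V$. For $x>0$, take $Q=x(x+1)H^{-2}$, so that $X=xI$. Then (1) gives
$$\mathsf E+x(x+1)\mathsf F\ge\mathsf V+x\mathsf M.$$
Optimizing over $x$ gives (2).

For the scheduler constructed above, $\mathsf E$ and $\mathsf F$ are limits, and they satisfy this inequality with slack at most $\epsilon$. On the region (2), the left side has a unique minimizer, namely the point of the curve with $\mathsf F=\mathsf M/(2x+1)$. The achieved pairs converge to that point as $\epsilon\to0$. ∎

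## Appendix C: Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let $\nu(y)=\exp(-c\,y^\top\Sigma^{-1}y)$. For a profile, write $\rho=\psi^2\nu$ with $\psi\ge0$. The function $\psi$ is Lipschitz and compactly supported. We have
$$\int\frac{\|\frac12\Sigma\nabla\rho+cy\rho+J\|_{\Sigma^{-1}}^2}{\rho}=\int\|\nabla\psi\|_\Sigma^2\,\nu+\int\frac{\|J\|_{\Sigma^{-1}}^2}{\rho}.\tag{11}$$
Indeed, the cross term is $\int\langle J,\nabla\log\rho-\nabla\log\nu\rangle$. It vanishes when $\log\rho$ is replaced by $\log(\rho+\eta)$, because $\operatorname{div}J=0$. Dominated convergence allows $\eta\to0$.

By the Rayleigh principle, the infimum of (11) is $2\Lambda_c$, and it is approached with $J=0$. The two bounds follow from
$$s_-\|z\|_{\Sigma^{-1}}^2\le\|H^{-1}z\|_G^2\le s_+\|z\|_{\Sigma^{-1}}^2 .$$

Identity (11) also gives $\int\|\nabla\rho\|^2/\rho\le C(1+\mathcal C_\theta)$. Hence, as $\|\theta'-\theta\|\to0$, the triangle inequality in $L^2$ yields
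$$\sqrt{\mathcal C_{\theta'}}\le\sqrt{\mathcal C_\theta}+o(1)\big(1+\sqrt{\mathcal C_\theta}\big)$$
uniformly over profiles. Taking infima and exchanging $\theta$ and $\theta'$ proves continuity. ∎

*Proof of Theorem 2.* For $\gamma>\frac12$, both claims about the constant follow from Theorem 1 with $Q=0$, whose scheduler has $\|Z_t\|\le C\sqrt t$.

Let $\gamma\le\frac12$. Choose horizons that attain the lower limit of $S_T^{-1}\sum_{t\le T}\mathbb E\|e_t\|^2$, which we may assume to be finite. By Lemma 1, $u_\tau$ is bounded in $L^2$. Along a subsequence, $(\theta,Y_\tau,u_\tau)$ converges to a limit with $Y\in K$. Lemma 2, Lemma 3 applied conditionally on $\theta$, and Fatou's lemma give
$$\liminf\mathbb E\|u_\tau\|^2\ge\mathbb E\|u\|^2\ge\mathbb E\,\Gamma_c(\theta).$$
Lemma 1 turns this into the stated converse.

For achievability, apply Lemma 4 with $G=I$, $Q=0$ and $g=\Gamma_c+\epsilon$, which is continuous by Proposition 1. Then use Lemma 1.

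It remains to determine $\alpha^*$. The moment bound in Lemma 4 and (R3) give $\alpha^*\ge\min\{\gamma,\frac12\}$. For $\gamma<\frac12$, the converse and $\Gamma_0>0$ give $\alpha^*\le\gamma$.

To show that $\alpha^*\le\frac12$, we use Le Cam's two-point argument. Since $\lambda^*$ is not constant, there is a segment in $\Theta$ on which $\|\lambda^*(\theta)-\lambda^*(\theta')\|\ge c_1\|\theta-\theta'\|$. Suppose that a rate $\alpha>\frac12$ is achieved at all its points. The segment is uncountable, so there is an integer $L$ such that infinitely many of its points satisfy
$$P_\theta(\|e_t\|>Lt^{-\alpha})\le\tfrac14\qquad\text{for all }t\ge L.$$

Choose two such points at an arbitrarily small distance $\delta$, and let $t=\lfloor c_2\delta^{-2}\rfloor$. By (R1), the Hellinger distance between their densities is $O(\delta)$. For small $c_2$, the total variation distance between the laws of $t$ observations is therefore less than $\frac12$. Some value of $\hat\lambda_t$ must then lie within $Lt^{-\alpha}$ of both optimal threshold vectors. This gives $c_1\delta\le2Lt^{-\alpha}=O(\delta^{2\alpha})$, which is false for small $\delta$. ∎

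## Appendix D: Proof of Theorem 3

Fix $\theta$. For any scheduler, define
$$q_t=\mathbb E[\xi_{t+1}\mid\mathcal F_t],\qquad 
\ell_t=\Phi(\lambda^*)-\mathbb E\big[R_{j_{t+1},t+1}+\langle a_{j_{t+1}},\lambda^*\rangle\mid\mathcal F_t\big].$$
The variables $\ell_t$ are nonnegative and bounded, and
$$T\Delta_T=\sum_{t=0}^{T-1}\mathbb E\ell_t+\langle\lambda^*,\mathbb EZ_T\rangle.\tag{12}$$
For an adaptive TBS, (5) gives
$$\ell_t=\Phi(\lambda^*)-\Phi(\hat\lambda_t)+\langle p(\hat\lambda_t),e_t\rangle=\|e_t\|_{H/2}^2+O\big(\|e_t\|^2\omega(\|e_t\|)\big).\tag{13}$$

*Part (a).* Since $\gamma<\frac13$, the last term in (12) is $O(T^\gamma)=o(S_T)$.

For every $e$, the conditional mean of $R_{j_{t+1},t+1}+\langle a_{j_{t+1}},\lambda^*+e\rangle$ is at most $\Phi(\lambda^*+e)$. Together with (5), this gives
$$\ell_t\ge\langle e,q_t\rangle-\|e\|_{H/2}^2-\|e\|^2\omega(\|e\|).$$
Taking $e$ to be a small multiple of $q_t$ gives $\ell_t\ge c_1\|q_t\|^2$. Taking $e=H^{-1}q_t$ and putting $u_t=b_tH^{-1}q_t$ gives
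$$b_t^2\ell_t\ge\|u_t\|_{H/2}^2-\|u_t\|^2\,\omega(\|u_t\|/b_t).\tag{14}$$

Choose horizons that attain the lower limit of $\mathbb E[b_\tau^2\ell_\tau]$, which we may assume to be finite. Then $u_\tau$ is bounded in $L^2$, and $\ell_\tau\to0$ in probability. Condition (i) of Lemma 2 holds exactly.

To verify (ii), let $\mathsf g$ be the gap between the two largest values of $R_j+\langle a_j,\lambda^*\rangle$. It is positive almost surely. For every $\eta>0$,
$$P\big(a_{j_{t+1}}\ne a(R_{t+1},\lambda^*)\mid\mathcal F_t\big)\le P(\mathsf g\le\eta)+\ell_t/\eta .$$
Setting $t=\tau$ and then letting $\eta\to0$ gives (ii).

Pass to a subsequential limit $(Y,u)$. By (14), $\ell_t\ge0$, Fatou's lemma, and Lemmas 2 and 3,
$$\liminf\mathbb E[b_\tau^2\ell_\tau]\ge\mathbb E\|u\|_{H/2}^2\ge\Gamma_0(\theta;H/2).$$
With (12), this proves the converse.

For achievability, use Lemma 4 with $G=H/2$, $Q=0$ and $g=\Gamma_0(\cdot\,;H/2)+(1-2\gamma)\epsilon$. For that scheduler, $b_te_t$ is bounded in $L^3$, so the remainder in (13) has expectation $o(b_t^{-2})$. Lemma 1 and (12) give the claim.

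*Part (b).* Choose $\beta$ with $\frac13<\beta<\min\{\gamma,\frac12\}$. Run the scheduler of Lemma 4 with $b_t=t^{1/3}$, but replace $Z_t$ by
$$\tilde Z_t=Z_t+\sum_{s=t_0}^{t-1}s^{\beta-1}\bar\lambda_s .$$
The added increment changes the normalized state by $O(t^{\beta-1}/b_t)=O(b_t^{-2})$. So (9) still holds, and Steps 2 and 3 of Lemma 4 apply unchanged. They give $\|\tilde Z_t\|\le Ct^{1/3}$ and $\mathbb E\|e_t\|^2=O(t^{-2/3})$.

It follows that $\|Z_t\|\le Ct^\beta$, so the scheduler is $(\gamma,K)$-fair. Since $\mathbb E\bar\lambda_s\to\lambda^*$, equations (12) and (13) give
$$T\Delta_T=O(T^{1/3})-\big(\|\lambda^*\|^2/\beta+o(1)\big)T^\beta .$$
Thus $\Delta_T\to0$, and $\Delta_T<0$ for all large $T$ whenever $\lambda^*\ne0$. ∎
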